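# Bands of rough functions collapse to convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-band of a family of functions consists of all functions that agree, at any $m$ time points, with some convex combination of the family. We show that the 3-band of independent Brownian paths is almost surely their convex hull, however many paths are taken. For vector-valued Gaussian processes of smoothness $\nu$, the least $m$ with this property is $\lceil\nu\rceil+2$. If $\nu$ is not an integer and the curves are observed at $n$ equally spaced times, the number of curves needed for their $m$-band to contain a new one is $n^{q+o(1)}$, where $q=\lfloor m/(\lceil\nu\rceil+1)\rfloor$.

## 1 Introduction

A band depth measures the centrality of a curve by how often it falls in a region spanned by $j$ sampled curves. The convex hull is too small to serve as this region, since its dimension is less than $j$. López-Pintado and Romo [7] used instead the band between the pointwise minimum and maximum. That band says little about shape, which becomes visible when values at several times are considered jointly, see [9]. Cascos and Molchanov [1] interpolated between the band and the convex hull. A function $f:T\to\mathbb R^d$ belongs to the *$m$-band* of $f_1,\dots,f_j$ if, at any $m$ time points, it agrees with a convex combination of $f_1,\dots,f_j$, whose weights may depend on these points.

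The construction gives something new only while the $m$-band is larger than the convex hull. It is shown in [1] that the $m$-bands decrease to the hull as $m\to\infty$, and that they equal it if $j\le d(m-1)+1$ and a general position condition holds. The remedy suggested there is to increase $j$. For real functions on a finite set, the $m$-band is the sparse closure of a polytope, whose distance from the polytope is estimated in [3]. In all these results $m$ has to grow with the number of curves or with the size of the domain.

In this paper we ask whether a *fixed* number of time points can recover the convex hull of *arbitrarily many* curves. This differs from the zero-depth problem. A new Brownian path almost surely leaves the conventional band [2], and yet that band is infinite-dimensional. The present question concerns all functions at once, including those built from the sample.

The answer is positive for rough curves. Section 2 gives a deterministic condition, at a single time point, which forces the whole $m$-band to be the convex hull. For real Brownian paths the change is abrupt: the 2-band contains the pointwise median and all trimmed means, while the 3-band contains only weighted means with constant weights. Section 3 finds the exact value of $m$ at which this collapse occurs for Gaussian processes of any finite smoothness, including the whole Matérn family.

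On a finite grid the collapse can be undone by taking enough curves. Section 4 shows that the number needed is a power of the grid size, and that the exponent is an integer which does not depend on $d$.

## 2 Regions formed by rough functions

### Two time instances

An *$m$-point functional* is a map $\mu(f)=\sum_{l=1}^m\langle a_l,f(t_l)\rangle$ with $a_l\in\mathbb R^d$ and nodes $t_l\in T$. For $F=(f_1,\dots,f_j)$, put $\mu(F)=(\mu(f_1),\dots,\mu(f_j))$. Write $\max v$ for the largest coordinate of a vector $v$. By the separation theorem in $\mathbb R^{dm}$, we have $f\in\operatorname{band}_m(f_1,\dots,f_j)$ if and only if
$$
\mu(f)\le\max\mu(F)\quad\text{for all $m$-point functionals }\mu. \tag{1}
$$
In that case $|\mu(f)|\le|\mu(F)|_\infty$. No regularity is required of $f$.

Call $\varphi:\mathbb R^j\to\mathbb R$ a *monotone location estimator* if it is non-decreasing in each coordinate and $\varphi(ay+b\mathbf 1)=a\varphi(y)+b$ for all real $a,b$.

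**Proposition 1.** *If $d=1$, then $\operatorname{band}_2(f_1,\dots,f_j)$ consists exactly of the functions $t\mapsto\varphi(F(t))$, where $\varphi$ is a monotone location estimator.*

*Proof.* Such a $\varphi$ satisfies $\varphi(y)-\varphi(z)\le\max(y-z)$. Taking $y=aF(s)$ and $z=-bF(t)$ gives (1).

Conversely, let $f$ be in the 2-band. Following McShane's extension formula [8], put
$$
\varphi_0(y)=\inf_{a\in\mathbb R,\ t\in T}\{af(t)+\max(y-aF(t))\}.
$$
By (1), $\varphi_0(y)\ge\min y$ and $\varphi_0(bF(s))=bf(s)$ for all real $b$. The function $\varphi_0$ is non-decreasing, positively homogeneous, and commutes with adding constants. Hence $\varphi(y)=(\varphi_0(y)-\varphi_0(-y))/2$ is as required. ∎

### Collapse to the convex hull

Let $k\ge0$ and let $x:I\to\mathbb R^j$ be defined on an interval. Assume that $x\in C^k$ if $k\ge1$. Denote its Taylor remainder by
$$
R_sx(t)=x(t)-\sum_{r=0}^k\frac{x^{(r)}(s)}{r!}(t-s)^r .
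$$

**Definition 1.** The function $x$ is *$k$-rough at $s$* if the vectors
$$
c\,\big(R_sx(s+h),R_sx(s+2h),\dots,R_sx(s+(k+3)h)\big),
$$
with $c\in\mathbb R$, $h>0$ and $s+(k+3)h\in I$, are dense in $(\mathbb R^j)^{k+3}$.

This is similar in spirit to the true roughness of [4], which makes a given local linear expansion unique. Here the existence of a linear relation, valid on the whole of $T$, is the conclusion.

**Theorem 1.** *Let $T$ be any set containing an interval $I$, and let $x:I\to\mathbb R^j$ consist of the first components of $f_1,\dots,f_j$. If $x$ is $k$-rough at one point of $I$, then*
$$
\operatorname{band}_m(f_1,\dots,f_j)=\operatorname{conv}(f_1,\dots,f_j)\quad\text{for all }m\ge k+3 .
$$

*Proof.* The bands decrease in $m$ and contain the hull, so it suffices to consider $f$ in the $(k+3)$-band. Let $g$ be its first component and let $x$ be $k$-rough at $s$.

Let $p_\varepsilon$ and $P_\varepsilon$ be the polynomials of degree at most $k$ that interpolate $g$ and $x$ at $s,s+\varepsilon,\dots,s+k\varepsilon$. As $\varepsilon\downarrow0$, $P_\varepsilon$ converges to the Taylor polynomial of $x$. The coefficients of $p_\varepsilon$ are $(k+1)$-point functionals of $f$, so they stay bounded by (1). Thus $p_\varepsilon\to p$ along a sequence. Put $\tilde g=g-p$.

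The interpolation uses $k+1$ nodes and leaves two free. Passing to the limit in (1) therefore gives
$$
\begin{aligned}
|c\tilde g(t)-c'\tilde g(t')|&\le|cR_sx(t)-c'R_sx(t')|_\infty,\\
|c\tilde g(t)-\eta(f)|&\le|cR_sx(t)-\eta(F)|_\infty
\end{aligned}
$$
for all $t,t'\in I$, all real $c,c'$, and every one-point functional $\eta$ on $T$. By the first inequality, the map $cR_sx(t)\mapsto c\tilde g(t)$ is well defined and Lipschitz on a dense subset of $\mathbb R^j$. Its continuous extension $\psi$ satisfies $\psi(cu)=c\psi(u)$ for all real $c$. By the second inequality and density,
$$
\eta(f)=\psi(\eta(F))\quad\text{for every one-point functional }\eta. \tag{2}
$$

Now apply (1) to $c\sum_{l=1}^{k+3}w_lg(s+lh)$, where $w_l=(-1)^l\binom{k+2}{l-1}$. This finite difference annihilates $p$ and the Taylor polynomial of $x$. With $u_l=cw_lR_sx(s+lh)$, we obtain
$$
\psi(u_1)+\dots+\psi(u_{k+3})\le\max(u_1+\dots+u_{k+3}).
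$$
No $w_l$ vanishes, so by density this holds for all $u_1,\dots,u_{k+3}\in\mathbb R^j$.

The choice $(u,v,-u-v,0,\dots,0)$ gives $\psi(u)+\psi(v)\le\psi(u+v)$, and changing signs gives equality. Hence $\psi=\langle\lambda,\cdot\rangle$ for some $\lambda\in\mathbb R^j$. The choice $(u,0,\dots,0)$ gives $\langle\lambda,u\rangle\le\max u$, so $\lambda$ is a probability vector. By (2), $f=\sum\lambda_if_i$ on $T$. ∎

**Example 1 (Brownian and stable paths).** Let $x$ consist of $j$ independent standard Brownian motions on $[0,1]$, or of $j$ independent copies of a symmetric stable Lévy process. The vector $(x(h),x(2h),x(3h))$ lies in a given non-empty open cone with a positive probability that does not depend on $h$. By Fatou's lemma and Blumenthal's zero-one law, it almost surely does so for infinitely many $h=1/n$. Using countably many cones, we see that $x$ is 0-rough at the origin. So the 3-band is almost surely the convex hull, for every $j$.

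## 3 Bands of Gaussian samples

### Smoothness

From now on $T=[0,1]$, and $\xi_1,\xi_2,\dots$ are independent copies of a continuous centred Gaussian process $\xi$ with values in $\mathbb R^d$. A non-zero mean would only translate the bands. Put $\sigma(\mu)^2=\mathbf E\mu(\xi)^2$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.** The process $\xi$ has *smoothness* $\nu>0$ if $c\|\mu\|\le\sigma(\mu)\le C\|\mu\|$ for all functionals $\mu$, with any number of nodes, where
$$
\|\mu\|^2=\int_{\mathbb R}\Big|\sum_la_le^{\mathrm i\omega t_l}\Big|^2(1+\omega^2)^{-\nu-1/2}\,d\omega .
$$

Equivalently, the Cameron–Martin space of $\xi$ is the Sobolev space $H^{\nu+1/2}([0,1];\mathbb R^d)$, up to equivalence of norms. This holds if the components are independent Matérn processes with parameter $\nu$.

Write $\nu=k+\alpha$, where $k=\lceil\nu\rceil-1$ and $0<\alpha\le1$. By Kolmogorov's criterion, the paths are $C^k$ and their $k$th derivative is Hölder of every order below $\alpha$.

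Let $\|\cdot\|_H$ be the norm of $H^{\nu+1/2}(\mathbb R)$. The Cauchy–Schwarz inequality and a change of variables in the Fourier domain give
$$
|\mu(G)|\le C\|\mu\|\,\|G\|_H,\qquad \|h^\nu G((\cdot-s)/h)\|_H\le\|G\|_H\quad(0<h\le1). \tag{3}
$$
We shall use the following consequence, in which $D$ is a vector of functionals that may involve derivatives of order at most $k$.

> (∗) If for every vector $b$ there is a smooth $G$ with $DG=b$ and $\|G\|_H\le C|b|$, then the covariance matrix of $D\xi$ is at least $c$ times the identity.

Indeed, (3) applied to $\mu=\langle b,D\,\cdot\rangle$ gives $|b|^2\le C\sigma(\mu)|b|$.

Fix $\chi,\theta\in C_c^\infty(\mathbb R)$ such that $\chi=1$ on $[0,1]$, $\theta(0)=1$, and $\theta$ is supported in $(-1/2,1/2)$. The divided difference of $f$ on $U=\{t_0,\dots,t_r\}$ is denoted by $f[U]$. By the Hermite–Genocchi formula, it is the average of $f^{(r)}(\sum\tau_lt_l)/r!$ over $\tau$ in the unit simplex.

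### The exact number of time instances

**Theorem 2.** *Let $\xi$ have smoothness $\nu>0$.*

1. *If $m\ge\lceil\nu\rceil+2$, then almost surely $\operatorname{band}_m(\xi_1,\dots,\xi_j)=\operatorname{conv}(\xi_1,\dots,\xi_j)$ for all $j$.*
2. *If $m\le\lceil\nu\rceil+1$ and $j\ge j_0(\nu,d)$, then almost surely the $C^k$ functions in $\operatorname{band}_m(\xi_1,\dots,\xi_j)$ form an infinite-dimensional convex set.*

*Proof of part 1.* Fix $j$ and let $x$ consist of the first components of $\xi_1,\dots,\xi_j$. Put
$$
Y(s,h)=h^{-\nu}\big(R_sx(s+lh)\big)_{l=1}^{k+3}.
$$
Fix a non-degenerate closed interval $J\subset(0,1)$ and a unit vector $v\in(\mathbb R^j)^{k+3}$. Let $E$ be the event that there are $s_n\in J$ and $h_n\downarrow0$ along which $|Y|\to\infty$ and $Y/|Y|\to v$. We first show that $\mathbf P(E)=1$.

The Taylor remainder of $e^{\mathrm iu}$ of order $k$ is at most $C\min(|u|^{k+1},|u|^k)$ in modulus. So, for small $h$,
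$$
\mathbf E|Y(s,h)|^2\le Ch^{-2\nu}\int\frac{\min(|h\omega|^{k+1},|h\omega|^k)^2}{(1+\omega^2)^{\nu+1/2}}\,d\omega\le C\log(1/h).
$$

Choose $L\ge c/h$ points $s_i\in J$ with spacing $(k+4)h$, and put $Y_i=Y(s_i,h)$. The function
$$
G(t)=h^\nu\sum_{i,l}b_{il}\,\theta\big((t-s_i-lh)/h\big)
$$
vanishes near each $s_i$ and equals $h^\nu b_{il}$ at $s_i+lh$. Moreover $\|G\|_H\le C|b|$. To see this, rescale by (3), pass to a Sobolev norm of larger integer order, and use that the supports are disjoint.

By (∗), the family $(Y_i)$ has the same law as $(Y_i'+\kappa Z_i)$. Here $\kappa>0$ does not depend on $h$, the family $(Y_i')$ is centred Gaussian, and the $Z_i$ are standard normal vectors, independent of each other and of $(Y_i')$.

Put $\rho=(\kappa/4)\sqrt{\log(1/h)}$. The variance bound gives $\mathbf P\{|Y_i'|\le\rho\}\ge p$ for some $p>0$ independent of $h$ and $i$. Hence, with probability at least $p/2$, at least $pL/2$ indices satisfy $|Y_i'|\le\rho$. Given $(Y_i')$, the events $|Y_i'+\kappa Z_i-\rho v|\le1$ are independent. For each of these indices and small $h$, the event has conditional probability at least
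$$
c\exp\big(-(2\rho+1)^2/(2\kappa^2)\big)\ge h^{1/2}.
$$
Since $Lh^{1/2}\to\infty$, some $Y_i$ is within distance one of $\rho v$ with probability at least $p/2-o(1)$. Fatou's lemma along $h=1/n$ gives $\mathbf P(E)\ge p/2$.

Adding a $C^\infty$ function to $x$ changes $Y$ by $O(h^{k+1-\nu})=O(1)$, and so preserves $E$. Expand $x$ in an orthonormal basis of its Cameron–Martin space consisting of $C^\infty$ functions. Then $E$ is a tail event of the independent coefficients, and Kolmogorov's zero-one law gives $\mathbf P(E)=1$.

Apply this to all rational intervals $J$ and a countable dense set of vectors $v$. Almost surely, for every non-empty open cone $K$, the open set
$$
\{s\in(0,1):\ Y(s,h)\in K\text{ for some }0<h<(1-s)/(k+3)\}
$$
is dense. Let $K$ run over the cones generated by a countable base of the unit sphere. By Baire's theorem, some $s$ belongs to all these sets. Then $x$ is $k$-rough at $s$, and Theorem 1 applies because $k+3=\lceil\nu\rceil+2$. ∎

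*Proof of part 2.* It suffices to take $m=k+2$. Put $N=\lfloor j/2\rfloor$ and assume that
$$
N\ge1+10(k+2)(d+1)/\alpha .
$$
Let $X(t)$ be the $N\times d$ matrix with rows $(\xi_{2i}(t)-\xi_{2i-1}(t))/\sqrt2$. These rows are independent copies of $\xi$.

Let $V$ be the linear space of $C^k$ functions $g$ such that $|\mu(g)|\le C_g|\mu(X)|_\infty$ for all $m$-point functionals. The sample mean $\bar\xi$ satisfies
$$
\max_i\mu(\xi_i)-\mu(\bar\xi)\ge|\mu(X)|_\infty/j .
$$
By (1), for each $g\in V$ the function $\bar\xi+\varepsilon g$ lies in the band if $\varepsilon$ is small. So it is enough to show that $\dim V=\infty$.

*A lower bound for $\mu(X)$.* For $U=\{t_0<\dots<t_{k+1}\}$ with diameter $h$, put
$$
D_Uf=\big(f[t_0],\ f[t_0,t_1],\ \dots,\ f[t_0,\dots,t_k],\ h^{1-\alpha}f[U]\big)\in\mathbb R^{d(k+2)} .
$$
Every $m$-point functional has the form $\mu=\langle b,D_U\,\cdot\rangle$. In each component, $D_U$ maps the functions
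$$
\chi(t)\prod_{l<r}(t-t_l)\quad(0\le r\le k),\qquad h^{\alpha-1}\chi\Big(\frac{t-t_0}h\Big)\prod_{l\le k}(t-t_l)
$$
to the standard basis vectors. Their $H$-norms are uniformly bounded, using (3) for the last one. By (∗),
$$
\sigma(\langle b,D_U\,\cdot\rangle)\ge c|b|\quad\text{for all }U,b. \tag{4}
$$

Put $\beta=\alpha/2$ and consider the event that the $C^{k,\beta}$ norm of $X$ is at most $K$. We have
$$
h^{1-\alpha}X[U]=h^{-\alpha}\big(X[t_1,\dots,t_{k+1}]-X[t_0,\dots,t_k]\big).
$$
By the Hermite–Genocchi formula, the map $(U,b)\mapsto\mu(X)$ is therefore $\beta$-Hölder with constant $CK4^n$ on the set $\Theta_n=\{h\ge2^{-n},\ |b|=1\}$.

Let $\eta=\varepsilon2^{-n/2}$ with $\varepsilon<1$, so that $4^n\le\eta^{-4}$. There is a deterministic net in $\Theta_n$, with at most $C_K\eta^{-5(k+2)(d+1)/\beta}$ points, on which this map is approximated to within $\eta$. By (4), at each net point $\mathbf P\{|\mu(X)|_\infty\le2\eta\}\le(C\eta)^N$. By the choice of $N$,
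$$
\mathbf P\Big\{\inf_{\Theta_n}|\mu(X)|_\infty<\varepsilon2^{-n/2},\ \|X\|_{C^{k,\beta}}\le K\Big\}\le C_K\,\varepsilon2^{-n/2}.
$$
Sum over $n\ge0$, let $\varepsilon\downarrow0$, and then let $K\to\infty$. Almost surely there is $\varepsilon>0$ such that
$$
|\mu(X)|_\infty\ge\varepsilon h^{1/2}|b|\quad\text{for all }U,b. \tag{5}
$$

*Elements of $V$.* We use variation of constants, which produces functions controlled by $X$ in the sense of [6]. Let $\lambda:[0,1]\to\mathbb R^N$ be $C^1$ and satisfy
$$
\lambda'(t)^\top X^{(r)}(t)=0,\qquad 0\le r\le k. \tag{6}
$$
Put $g=\lambda^\top X$. By induction, $g^{(r)}=\lambda^\top X^{(r)}$ for $r\le k$. The function $e=g-\lambda(t_0)^\top X$ thus satisfies, for $t\in[t_0,t_0+h]$ and $r\le k$,
$$
e^{(r)}(t)=\int_{t_0}^t\lambda'(u)^\top\big(X^{(r)}(t)-X^{(r)}(u)\big)\,du=O(h^{1+\beta}).
$$
It follows that $|D_Ue|=O(h^{1+\beta-\alpha})=O(h^{1/2})$, uniformly in $U$. Hence $\mu(g)=\lambda(t_0)^\top\mu(X)+O(h^{1/2}|b|)$, and $g\in V$ by (5).

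Every interval contains a subinterval on which the matrix $(X,X',\dots,X^{(k)})$ has constant rank. There the orthogonal projection $\Pi(t)$ onto the complement of its column space is continuous. It is non-zero since $N>d(k+1)$. Take $\lambda'(t)=\zeta(t)\Pi(t)v$, where $\zeta\ge0$ is a continuous bump supported in the subinterval and $\zeta\Pi v\not\equiv0$. Then (6) holds and $\langle v,\int\lambda'\rangle=\int\zeta|\Pi v|^2>0$.

Do this in intervals $J_1<J_2<\cdots$ separated by gaps. We obtain functions $g_l\in V$ that vanish to the left of $J_l$ and equal $v_l^\top X$, with $v_l\ne0$, to its right. The finite-dimensional laws of $\xi$ are non-degenerate, so almost surely the rows of $X$ are linearly independent on every interval. On the gap after $J_l$, the function $g_l$ is therefore not identically zero, while $g_{l+1},g_{l+2},\dots$ vanish. Hence the $g_l$ are linearly independent. ∎

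## 4 Band depths on fine grids

### The number of curves

Let $T_n=\{0,1/n,\dots,1\}$ and let $P_n$ be the law of $\xi$ restricted to $T_n$. The $m$-band depth of [1] is
$$
\operatorname{bd}_m^{(j)}(f;P_n)=\mathbf P\{f\in\operatorname{band}_m(\xi_1,\dots,\xi_j)\text{ on }T_n\}.
$$

**Remark 1.** For fixed $j$ and $m\ge\lceil\nu\rceil+2$, the Hausdorff distance in the uniform norm between the $m$-band on $T_n$ and the convex hull tends to zero almost surely. Indeed, take a member of the band on $T_n$ for each $n$ and interpolate it linearly. By (1) applied to values and increments, these functions are bounded and equicontinuous. Each of their limit points satisfies (1) on $[0,1]$, and so lies in the hull by Theorem 2.

Thus $j$ has to grow with $n$. The following result gives the rate.

**Theorem 3.** *Let $\xi$ have non-integer smoothness $\nu$, fix $m\ge1$, and put*
$$
q=\Big\lfloor\frac m{\lceil\nu\rceil+1}\Big\rfloor=\Big\lfloor\frac m{k+2}\Big\rfloor .
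$$
*Let $\xi_0$ be a further independent copy of $\xi$, and let $\log j_n/\log n\to\gamma$. Then $\operatorname{bd}_m^{(j_n)}(\xi_0;P_n)$ converges in probability to $0$ if $\gamma<q$, and to $1$ if $\gamma>q$.*

For the rest of this section $0<\alpha<1$. The proof rests on the behaviour of the largest Mahalanobis norm of $m$ values of one curve,
$$
M_{m,n}(\xi)=\max\{\mu(\xi):\ \mu\text{ is an $m$-point functional on }T_n,\ \sigma(\mu)=1\}.
$$

**Proposition 2.** *$M_{m,n}(\xi)^2/(2\log n)\to q$ in probability.*

For a $k$-fold integrated Brownian motion, $\mu(\xi)$ is the Wiener integral of a spline of degree $k$. The step from $q=0$ to $q=1$ then corresponds to the transition from $\log\log n$ to $\log n$ found by Shen, Han and Han [10] in free-knot spline regression, whose rates hold up to constants. Proposition 2 gives the exact constant, with a further step at every multiple of $k+2$.

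*Proof of Theorem 3, given Proposition 2.* Write $M=M_{m,n}(\xi_0)$ and condition on $\xi_0$. Applying (1) to the maximising functional shows that the depth is at most $j_ne^{-M^2/2}$. This tends to zero in probability if $\gamma<q$.

For $\gamma>q$, we use a quantitative form of the known fact that a normal sample fills a ball of radius about $\sqrt{2\log j}$, see [5]. Choose $\gamma'\in(q,\gamma)$ and assume that $M^2\le2\gamma'\log n$. Fix $m$ distinct grid points, and transform the values at these points linearly so that they are standard normal in $\mathbb R^{dm}$. The image $y$ of $\xi_0$ satisfies $|y|\le M$. So each of the $2^{dm}$ axis-parallel unit cubes with vertex $y$ has probability at least $n^{-\gamma'-o(1)}$.

If every such cube contains a sample point, then no hyperplane strictly separates $y$ from the sample, and $y$ lies in its convex hull. A union bound over the grid points and cubes gives
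$$
1-\operatorname{bd}_m^{(j_n)}(\xi_0;P_n)\le(n+1)^m2^{dm}\exp\big(-j_nn^{-\gamma'-o(1)}\big)\to0 .\qquad∎
$$

### Decomposition of functionals

For a set $U\subset[0,1]$ with $1\le|U|\le k+2$, put $\ell(U)=\operatorname{diam}U$ if $|U|=k+2$, and $\ell(U)=1$ otherwise. An *atom* is the functional
$$
A_U(f)=\ell(U)^{1-\alpha}f[U],
$$
applied to one component of $f$. The third part of the next lemma is an extension argument in the manner of Whitney [11].

**Lemma 1.**

1. *All atoms satisfy $\|A_U\|\le C$.*
2. *If $U'$ has the same cardinality as $U$ and is obtained by moving each node by at most $\delta\ell(U)$, where $\delta\le1/4$, then $\|A_U-A_{U'}\|\le C\delta^{\alpha/2}$.*
3. *Every functional $\mu$ with nodes in a set $S$ of $m$ points is a linear combination of atoms with $U\subset S$, with coefficients bounded by $C_m\|\mu\|$.*

*Proof.* The components can be treated separately, so let $d=1$. Put $e_\omega(t)=e^{\mathrm i\omega t}$ and $r=|U|-1$. By the Hermite–Genocchi formula,
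$$
|e_\omega[U]|\le|\omega|^r,\qquad |e_\omega[U]-e_\omega[U']|\le\delta\ell(U)|\omega|^{r+1}.
$$
If $r\le k$, this gives part 1, and also
$$
\|A_U-A_{U'}\|^2\le\int\min(\delta|\omega|,2)^2|\omega|^{-2\alpha-1}\,d\omega=C\delta^{2\alpha}.
$$

If $r=k+1$ and $h=\ell(U)$, the recursion for divided differences gives in addition $|e_\omega[U]|\le2|\omega|^k/h$, and similarly for $U'$. Substituting $u=h\omega$ yields
$$
\|A_U\|^2\le C\int W(u)\,du<\infty,\qquad W(u)=\min(|u|,1)^2|u|^{-2\alpha-1}. \tag{7}
$$
Likewise, the functional $h^{1-\alpha}(f[U]-f[U'])$ has squared norm at most
$$
C\int\min(\delta u^2,1)^2|u|^{-2\alpha-1}\,du=C\delta^\alpha .
$$
Since $\ell(U')/h=1+O(\delta)$, parts 1 and 2 follow.

For part 3 we show the following. If $y:S\to\mathbb R$ satisfies $|A_U(y)|\le1$ for all atoms with $U\subset S$, then $y$ has an extension $G$ with $\|G\|_H\le C_m$. By (3), this gives $|\mu(y)|\le C_m\|\mu\|$ for all such $y$. The bipolar theorem then places $\mu$ in $C_m\|\mu\|$ times the absolutely convex hull of the atoms, as required.

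If $|S|\le k+1$, take the Newton interpolation polynomial multiplied by $\chi$. Otherwise pick $t\in S$. By induction, there is $G_0$ of bounded norm that agrees with $y$ on $S\setminus\{t\}$. Let $U$ consist of $t$ and its $k+1$ nearest neighbours in $S$, and let $\rho$ be the distance from $t$ to the farthest of them. Then $\rho\le\ell(U)\le2\rho$. By part 1 and (3), the residual $z=y(t)-G_0(t)$ satisfies
$$
\frac{|z|\,\ell(U)^{1-\alpha}}{\prod_{u\in U\setminus\{t\}}|t-u|}=|A_U(y-G_0)|\le C_m .
$$
The function
$$
s\mapsto z\,\theta\Big(\frac{s-t}\rho\Big)\prod_{u\in U\setminus\{t\}}\frac{s-u}{t-u}
$$
equals $z$ at $t$ and vanishes on $S\setminus\{t\}$. By (3), its norm is at most $C|z|\rho^{k+1-\nu}/\prod|t-u|$. This is bounded because $k+1-\nu=1-\alpha$. Adding this function to $G_0$ completes the induction. ∎

*Proof of Proposition 2.* We begin with the upper bound. For $S=\{t_1<\dots<t_m\}\subset T_n$, let
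$$
B=\{t_{k+2},t_{2(k+2)},\dots,t_{q(k+2)}\}.
$$
The convex hull of any $k+2$ points of $S$ meets $B$, and there are at most $(n+1)^q$ choices of $B$.

Fix $B$ and $\varepsilon>0$. Consider the atoms on $T_n$ for which $|U|\le k+1$ or $\operatorname{conv}U$ meets $B$. By part 2 of Lemma 1, they split into at most $C_\varepsilon\log n$ classes of diameter at most $\varepsilon$. For $|U|\le k+1$, a class fixes the nodes up to a small constant. For $|U|=k+2$, it fixes a point of $B$ in $\operatorname{conv}U$, the dyadic order of $\ell(U)\in[1/n,1]$, and the nodes up to a small multiple of that order.

By parts 1 and 3, after rounding the coefficients, the set of $m$-point functionals on $T_n$ with $\sigma(\mu)=1$ has an $\varepsilon$-net, in the norm $\sigma$, of cardinality at most
$$
C_\varepsilon n^q(\log n)^{d2^m}.
$$
With probability tending to one, the maximum of $\mu(\xi)$ over this net is at most $\sqrt{2(q+\varepsilon)\log n}$.

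The difference between a functional and its approximation has at most $2m$ nodes. The variable $M_{2m,n}^2$ is a maximum of at most $(n+1)^{2m}$ chi-squared variables with $2md$ degrees of freedom. So it is at most $2(2m+1)\log n$ with probability tending to one. On these events,
$$
M_{m,n}\le\big(\sqrt{q+\varepsilon}+\varepsilon\sqrt{2m+1}\big)\sqrt{2\log n}.
$$
Since $\varepsilon$ is arbitrary, this proves the upper bound.

For the lower bound, assume that $q\ge1$. Let $A_i$ be the atom on the first component with nodes $i/n,\dots,(i+k+1)/n$. By (4) and Lemma 1, $c\le\sigma(A_i)\le C$.

Take any $L$ distinct indices and any signs, and let $Q(u)=\sum\pm e^{\mathrm ilu}$, where $l$ runs over these indices. Let $w$ be the $2\pi$-periodisation of $W$, which is integrable on $[-\pi,\pi]$. The computation in (7), now with $u=\omega/n$, gives for every $K>0$
$$
\sigma\Big(\sum\pm A_l\Big)^2\le C\int_{-\pi}^\pi|Q|^2w\le CKL+CL^2\int_{-\pi}^\pi w\,\mathbf 1_{w>K}.
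$$
Here we used $\int_{-\pi}^\pi|Q|^2=2\pi L$ and $|Q|\le L$. Hence $\sigma(\sum\pm A_l)=o(L)$ as $L\to\infty$, uniformly in $n$, the indices and the signs.

Suppose that $A_i(\xi)$ has correlation greater than $\varepsilon$ in modulus with $L$ of the variables $A_l(\xi)$. With suitable signs, the Cauchy–Schwarz inequality gives $c\varepsilon L\le\sigma(\sum\pm A_l)$. So $L$ is bounded in terms of $\varepsilon$. A greedy selection now yields at least $c_\varepsilon n$ indices whose pairwise correlations are at most $\varepsilon$ in modulus.

Split these indices into $q$ groups of nearly equal size. By Slepian's inequality, the maximum of $A_i(\xi)/\sigma(A_i)$ over a group stochastically dominates that of $\sqrt{1-\varepsilon}\,Z_i+\sqrt\varepsilon\,Z$, where $Z$ and the $Z_i$ are independent standard normal variables. With probability tending to one, all $q$ maxima therefore exceed $(1-\varepsilon)\sqrt{2\log n}$.

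The sum of the $q$ maximising normalised functionals has at most $q(k+2)\le m$ nodes and satisfies $\sigma^2\le q(1+q\varepsilon)$. Consequently,
$$
M_{m,n}\ge\frac{1-\varepsilon}{\sqrt{1+q\varepsilon}}\sqrt{2q\log n}
$$
with probability tending to one. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## 5 Examples

The table lists the conclusions for some common models. The Brownian motion and its integral are started from independent non-degenerate normal initial values. The entries are the same for vector-valued processes with independent components of the given type.

| Process | $\nu$ | Least $m$ for which all $m$-bands are convex hulls | Curves needed on $T_n$ |
|---|---|---|---|
| Brownian motion, Ornstein–Uhlenbeck | $1/2$ | 3 | $n^{\lfloor m/2\rfloor+o(1)}$ |
| Integrated Brownian motion, Matérn | $3/2$ | 4 | $n^{\lfloor m/3\rfloor+o(1)}$ |
| Matérn | $5/2$ | 5 | $n^{\lfloor m/4\rfloor+o(1)}$ |

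For Brownian data, a typical curve has substantial 2-band depth only when the number of curves in a band is roughly the number of grid points. A third time instance leaves this exponent unchanged, and a fourth doubles it.

The value of $j_0$ in Theorem 2 has not been optimised. Theorem 3 makes no assertion for integer $\nu$ or at the critical value $\gamma=q$.
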